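\documentclass[conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hn}{\mathfrak{H}_{n}^{(i)}}
\allowdisplaybreaks

\begin{document}
\title{Entropy Condensation in Source Polarization over Non-Inner-Amenable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Ar{\i}kan's two-by-two polar transform for i.i.d.\ sources on countably infinite non-abelian groups.
Over a finite group, the entropy of a block of length $N$ is spread over a positive fraction of the transformed symbols.
For a finitely supported source on an abelian group, it occupies $\Omega(N/\log N)$ of them.
We show that non-commutativity can confine it to polylogarithmically many.
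Suppose that the source distribution has finite R\'enyi entropy of order $1/2$ and that its action by conjugation has a spectral gap.
The gap is present whenever the group is not inner amenable and the support generates it and contains the identity.
Then all but $O((\log N)^{4})$ symbols have conditional entropy at most $N^{-2}$, and boundedly many symbols carry any prescribed fraction less than one of the total entropy.
If, in addition, the support is finite and the group has the rapid decay property, the bound improves to $O((\log N)^{3}/(\log\log N)^{3/2})$.
This order is exact when the support contains the identity and another element and there is no side information, as for the lazy simple random walk on a non-abelian free group.
\end{abstract}

\section{Introduction}

Ar{\i}kan's transform \cite{arikan09, arikan10} turns $N = 2^{n}$ independent copies of a binary source into $N$ symbols, most of which are either nearly determined by their predecessors or nearly uniform given them.
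The same holds for alphabets of prime size \cite{sta}.
Call an index \emph{informative} if its symbol has non-negligible entropy given its predecessors and the side information.
The informative symbols are the ones an encoder must keep.
The basic questions on any alphabet are therefore how many of them there are and how the entropy is shared among them.

\subsection{From Multilevel Polarization to Absorption}

Over finite groups, the limiting conditional distributions may be uniform on cosets of intermediate subgroups \cite{parkbarg, sahebi, nassertelatar}.
Sakai, Iwata, and Fujisaki \cite{sif} carried this multilevel picture to infinite, not necessarily abelian, groups.
They treated \emph{erasure distributions}, whose conditional distributions are uniform on cosets of finite normal subgroups, and they asked what happens for more general sources.
Their question is the starting point of this paper.

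A different behavior, called \emph{absorption}, is known on some infinite abelian groups.
Haghighatshoar, Abbe, and Telatar \cite{hat} proved that the Hadamard transform of a finitely supported integer source has $o(N)$ informative indices; see also Yuan et al.\ \cite{yuan}.
Sriramu, Gavalakis, Kontoyiannis, and Wagner \cite{sgkw} proved a dual statement for sources of finite differential entropy on connected compact abelian groups: only $O(N/(\log N)^{1/12})$ symbols stay away from uniformity.
They also noted that $\Omega(N/\log N)$ symbols can do so.

\subsection{Group Operation Defining the Polar Transform}

Commutativity limits how far absorption can go.
If a finitely supported source lives on an abelian group, or on any group of polynomial growth, then each transformed symbol has entropy $O(\log N)$.
Since the transform preserves total entropy, a source of positive conditional entropy has $\Omega(N/\log N)$ informative indices.
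The alphabets in \cite{hat, yuan, sgkw} are abelian.
Non-abelian groups are allowed in \cite{sif}, but there the uncertainty lies in normal subgroups, which conjugation does not move.
This paper concerns the opposite situation, in which conjugation disperses every non-identity element.

\subsection{Related Problem: Random Walks on Groups}

The first transformed symbol is the position of a random walk after $N$ steps.
Its entropy per step tends to the \emph{Avez entropy} \cite{avez, kv}, which measures how much of the path is remembered by the endpoint.
Polarization asks where the remaining entropy goes.
Kesten \cite{kesten} characterized amenability by the spectral radius of the walk.
The relevant property for us is its counterpart for conjugation, the \emph{inner amenability} of Effros \cite{effros}.
Non-abelian free groups, non-elementary hyperbolic groups without nontrivial finite normal subgroups, and $\mathrm{SL}_{3}(\mathbb{Z})$ are not inner amenable (see Section~\ref{sect:instances}).

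\subsection{Contributions of This Study}

Consider an i.i.d.\ source on a countable group, with finite R\'enyi entropy of order $1/2$ and a spectral gap for conjugation.
Theorem~\ref{th:count} shows that only $O(n^{4}/(\log n)^{3/2})$ of the $2^{n}$ indices are informative.
For finitely supported sources on groups with rapid decay, it gives $O(n^{3}/(\log n)^{3/2})$.
In either case, the whole block can be recovered from polylogarithmically many products of its letters (Corollary~\ref{cor:recover}).
Theorem~\ref{th:atoms} shows that the normalized entropies converge to a fixed summable sequence, with no loss of mass.
We call this phenomenon \emph{condensation}.

Theorem~\ref{th:converse} is a converse valid on every countable group.
If the identity can be confused with another letter, then $\Omega(n^{3}/(\log n)^{3/2})$ indices are informative.
This determines the exact order for such finitely supported sources with a gap on free and hyperbolic groups.

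The main tool is Theorem~\ref{th:recursive}.
In the classical analysis, $j$ minus transforms followed by a plus transform turn a Bhattacharyya parameter $Z$ into at most $4^{j}Z^{2}$.
The factor $4^{j}$ arises because an error anywhere in one half of a product can cancel an error anywhere in the other half.
In a non-abelian group, the first error is conjugated by all the letters in between, and the spectral gap makes distant cancellations exponentially unlikely.
As a result, $4^{j}$ is replaced by a constant.
The proof borrows the first-error-event decomposition for convolutional codes \cite{viterbi} and Gallager's use of fractional moments \cite{gallager}.
Exploiting repeated squaring is an idea of Ar{\i}kan and Telatar \cite{at}.

\section{Problem Formulation and Basic Lemmas}

\subsection{Conditional Distribution and Likelihood Ratios}

Let $G$ be a nontrivial countable group with identity $e$.
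A \emph{source} is a pair $V = (X, Y)$ of a $G$-valued random variable $X$, its \emph{symbol}, and an arbitrary random variable $Y$, its \emph{side information}.
We write $H(V) = H(X \mid Y)$, and $\log$ is the natural logarithm.
Define the random quantities
\begin{align}
\Lambda(x) \coloneqq \frac{P_{X|Y}(x)}{P_{X|Y}(X)} , \qquad z \coloneqq \sum_{x \neq X} \Lambda(x) ,
\end{align}
so that $1 + z = 1/P_{X|Y}(X)$.
For $0 < s \le 1/2$, put
\begin{align}
\zeta_{s}(V) \coloneqq \E[z^{s}] , \qquad m_{s}(V) \coloneqq \E[(1+z)^{s}] .
\end{align}
Clearly $m_{s} \ge \max\{1, \zeta_{s}\}$, and $m_{s}$ is nondecreasing in $s$.

\begin{lemma}
\label{lem:basic}
We have $H(V) \le \zeta_{s}(V)/s$.
Moreover, $m_{s}(V)$ does not increase when the side information is enlarged.
\end{lemma}

\begin{IEEEproof}
The first claim follows from $H(V) = \E[\log(1+z)]$ and $s\log(1+z) \le \log(1+z^{s}) \le z^{s}$.
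The second follows from Jensen's inequality, since $m_{s}(V) = \E[\sum_{x} P_{X|Y}(x)^{1-s}]$.
\end{IEEEproof}

\subsection{One-Step Polar Transform}

From independent copies $(X_{1}, Y_{1})$ and $(X_{2}, Y_{2})$ of $V$, form
\begin{align}
V^{-} & \coloneqq (X_{1}X_{2}, \, (Y_{1}, Y_{2})) , \\
V^{+} & \coloneqq (X_{2}, \, (X_{1}X_{2}, Y_{1}, Y_{2})) .
\end{align}
The chain rule gives $H(V^{-}) + H(V^{+}) = 2H(V)$.
By Bayes' rule, the likelihood ratio of $V^{+}$ is
\begin{align}
\Lambda^{+}(x) = \Lambda_{1}(X_{1}X_{2}x^{-1}) \, \Lambda_{2}(x) ,
\label{eq:plus}
\end{align}
where subscripts refer to the two copies.

\begin{lemma}
\label{lem:mono}
We have $m_{s}(V^{+}) \le m_{s}(V)$ and $m_{s}(V^{-}) \le m_{s}(V)^{2}$.
\end{lemma}

\begin{IEEEproof}
The first inequality is Lemma~\ref{lem:basic}.
For the second, the conditional probability of the realized product $X_{1}X_{2}$ is at least $P_{X_{1}|Y_{1}}(X_{1}) P_{X_{2}|Y_{2}}(X_{2})$.
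\end{IEEEproof}

\subsection{Recursive Construction of Polar Transforms}

Fix a source $W = (X, Y)$, and let $\mu$ be the law of $X$.
Take $N = 2^{n}$ independent copies of $W$, and call their symbols \emph{letters}.
The transform of one letter is itself.
If $U_{n-1}^{(i)}$ and $\tilde{U}_{n-1}^{(i)}$ denote the transforms of the two halves of the block, then
\begin{align}
U_{n}^{(2i-1)} \coloneqq U_{n-1}^{(i)} \tilde{U}_{n-1}^{(i)} , \qquad U_{n}^{(2i)} \coloneqq \tilde{U}_{n-1}^{(i)} .
\end{align}
This is a bijection of $G^{N}$.
We study
\begin{align}
\Hn & \coloneqq H(U_{n}^{(i)} \mid U_{n}^{(1)}, \dots, U_{n}^{(i-1)}, Y_{1}, \dots, Y_{N}) , \\
M_{n}(\delta) & \coloneqq |\{ 1 \le i \le N : \Hn > \delta \}| .
\end{align}

For a word $w$ over $\{-, +\}$, the \emph{synthetic source} $W^{w}$ is obtained by applying the signs of $w$ from left to right.
As usual, $\Hn = H(W^{w})$, where $w$ is the $n$-digit binary expansion of $i-1$ with $0$ and $1$ read as $-$ and $+$.
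We identify indices with words, and we write $-^{j}$ for a run of $j$ minus signs.
If $w$ has $j$ minus signs in total, then the symbol of $W^{w}$ is a product of $t = 2^{j}$ distinct letters, so it has law $\mu^{*t}$.
We call $t$ the \emph{span} of $W^{w}$.

\section{Polar Transforms with a Spectral Gap}

\subsection{Spectral Gap for Conjugation}

All matrices below are indexed by $G \times G$ and have nonnegative entries.
Inequalities and expectations of matrices are entrywise, and $\|\cdot\|$ is the operator norm on $\ell^{2}(G)$.
The matrix of a permutation $f$ of $G$ has ones at the positions $(g, f(g))$.
Let $C_{x}$ be the matrix of $g \mapsto x^{-1}gx$, and let $Q$ be the projection onto $\ell^{2}(G \setminus \{e\})$.
These matrices commute.

\begin{definition}
\label{def:gapped}
The distribution $\mu$ is \emph{gapped} if
\begin{align}
q \coloneqq \Big( \sum_{x} \sqrt{\mu(x)} \Big)^{2} < \infty , \quad
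\rho \coloneqq \Big\| \sum_{x} \mu(x) C_{x} Q \Big\| < 1 .
\end{align}
In this case we put $\lambda \coloneqq \log(1/\rho) \in (0, \infty)$.
\end{definition}

The first condition says that the R\'enyi entropy $\log q$ of order $1/2$ is finite, and it implies that $H(X)$ is finite.
To interpret the second, recall that $G$ is \emph{inner amenable} if there are unit vectors $f_{r} \in \ell^{2}(G \setminus \{e\})$ with $\| C_{x}f_{r} - f_{r} \|_{2} \to 0$ for every $x \in G$ \cite{effros, bedos}.
For a unit vector $f$ and independent $X, X' \sim \mu$,
\begin{align*}
1 - \| \E[C_{X}f] \|_{2}^{2} = \tfrac{1}{2} \E\big[ \| C_{X}f - C_{X'}f \|_{2}^{2} \big] .
\end{align*}
Hence, if the support of $\mu$ contains $e$ and generates $G$, then $\rho < 1$ exactly when $G$ is not inner amenable.

Until Section~\ref{sect:converse}, we assume that $\mu$ is gapped, and implied constants depend only on $G$ and $\mu$.
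If $X$ is the symbol of a synthetic source of span $t$, then independence of the letters gives
\begin{align}
\| \E[C_{X}Q] \| \le \rho^{t} , \qquad \sum_{x} \sqrt{\mu^{*t}(x)} \le q^{t/2} .
\label{eq:span}
\end{align}

The gap controls only an average of matrices, whereas likelihood ratios will be controlled through fractional moments.
The next lemma combines the two.
Fix $s \in (0, 1/2]$.
Say that a random matrix has \emph{size at most $\kappa$} if it is bounded by $A + B$, where $A$ and $B$ are functions of the same random data as the matrix and $\| \E[A] \|^{s} + \E[\|B\|^{s}] \le \kappa$.

\begin{lemma}
\label{lem:chain}
Let $F_{1}, \dots, F_{r}$ be functions of independent random data, with sizes at most $\kappa_{1}, \dots, \kappa_{r}$.
Then
\begin{align}
\E\big[ (F_{1} \cdots F_{r})(e, e)^{s} \big] \le \kappa_{1} \cdots \kappa_{r} .
\end{align}
\end{lemma}

\begin{IEEEproof}
Expand $\prod_{i}(A_{i} + B_{i})$ into $2^{r}$ terms and use the subadditivity of $x \mapsto x^{s}$.
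In each term, condition on the factors $B_{i}$ that occur.
By Jensen's inequality and independence, replacing the remaining factors $A_{i}$ by $\E[A_{i}]$ can only increase the $s$th moment.
Now bound the $(e, e)$ entry by the product of the norms, take expectations, and sum the terms.
\end{IEEEproof}

\subsection{Recursive Inequalities}

Neither bound in the following theorem depends on the length $j$ of the run of minus transforms.

\begin{theorem}
\label{th:recursive}
Let $\mu$ be gapped, let $V$ be a synthetic source of span $t$, and let $j \ge 0$.
If $0 < s \le 1/2$ and $\rho^{st} + \zeta_{s}(V) < 1$, then
\begin{align}
\zeta_{s}(V^{-^{j}+}) \le \frac{\zeta_{s}(V)^{2}}{(1 - \rho^{st} - \zeta_{s}(V))^{2}} .
\label{eq:square}
\end{align}
If $0 < s \le 1/4$ and $\epsilon \coloneqq 2 \, m_{2s}(V)^{2} \rho^{st/2} < 1$, then
\begin{align}
\zeta_{s}(V^{+-^{j}+}) \le \frac{m_{2s}(V) \, \epsilon}{(1-\epsilon)^{2}} .
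\label{eq:cross}
\end{align}
\end{theorem}

For $0 < s \le 1/4$, call a synthetic source $V$ of span $t$ \emph{$s$-quiet} if
\begin{align}
\lambda s t \ge 100 \quad \text{and} \quad m_{2s}(V) \le \exp(\lambda s t/12) .
\end{align}
By Lemma~\ref{lem:mono}, every descendant of an $s$-quiet source is $s$-quiet.

\begin{corollary}
\label{cor:decay}
Let $V$ be a synthetic source of span $t$, and let $v$ be a word with $k$ plus signs that does not end in a minus sign.
\begin{itemize}
\item[(a)] If $\xi \coloneqq 4\zeta_{s}(V)/(1-\rho^{st})^{2} \le 1$, then $\zeta_{s}(V^{v}) \le \xi^{2^{k}}$.
\item[(b)] If $V$ is $s$-quiet, $k \ge 2$, and $v$ begins with a plus sign, then $\zeta_{s}(V^{v}) \le \exp(-2^{k}\lambda s t/20)$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{th:recursive}]
We first bound the likelihood ratios by a sum over excursions, and then estimate this sum in two ways.

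\subsubsection{Decomposition into Excursions}
To a source $(X, Y)$ we attach the random matrix $T(g, h) \coloneqq \Lambda(g^{-1}Xh)$.
It is the sum over $x \in G$ of $\Lambda(x)$ times the matrix of the permutation $g \mapsto X^{-1}gx$.
Separating the term $x = X$ gives
\begin{align}
T = C_{X} + T' , \qquad T' \ge 0 , \qquad \|T'\| \le z .
\label{eq:split}
\end{align}

Put $L = 2^{j}$, and take $2L$ independent copies $(X_{i}, Y_{i})$ of the source, with matrices $T_{i}$.
The word $-^{j}+$ produces a source with symbol $X_{L+1} \cdots X_{2L}$, whose side information consists of all the $Y_{i}$ and the product $X_{1} \cdots X_{2L}$.
The sequences $(x_{1}, \dots, x_{2L})$ with this product correspond bijectively to the paths $g_{0}, \dots, g_{2L}$ in $G$ with $g_{0} = g_{2L} = e$, through $x_{i} = g_{i-1}^{-1}X_{i}g_{i}$.
The conditional probability of a sequence is proportional to the weight $\prod_{i} T_{i}(g_{i-1}, g_{i})$ of its path.
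Moreover,
\begin{align*}
x_{L+1} \cdots x_{2L} = g_{L}^{-1} X_{L+1} \cdots X_{2L} .
\end{align*}
Thus the variable $z^{\ast}$ of the transformed source is the total weight of the paths with $g_{L} \neq e$, divided by the total weight $\Sigma$ of the paths with $g_{L} = e$.

For a path with $g_{L} \neq e$, there are unique $b \le L < c$ such that $g_{b-1} = g_{c} = e$ and $g_{b}, \dots, g_{c-1} \neq e$.
Fix $b$ and $c$.
The total weight of such paths factors into the weight of the parts outside this excursion and
\begin{align}
\Omega_{b,c} \coloneqq (T_{b}Q \, T_{b+1}Q \cdots T_{c-1}Q \, T_{c})(e, e) .
\end{align}
The first factor is at most $\Sigma$, because we may replace the excursion by the constant path at $e$, and $T_{i}(e, e) = 1$.
Therefore
\begin{align}
\E[(z^{\ast})^{s}] \le \sum_{1 \le b \le L < c \le 2L} \E[\Omega_{b,c}^{s}] .
\label{eq:excursion}
\end{align}
For each $d \ge 1$, at most $d$ pairs in this sum have $c - b = d$.

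\subsubsection{Proof of \eqref{eq:square}}
Apply the decomposition to $V$.
The quantity $\Omega_{b,c}$ is the $(e, e)$ entry of the product of $(I-Q)T_{b}Q$, the matrices $QT_{i}Q$ for $b < i < c$, and $QT_{c}(I-Q)$.
By \eqref{eq:split}, the two outer factors have norms at most $z_{b}$ and $z_{c}$, so their sizes are at most $\zeta_{s}(V)$.
By \eqref{eq:span} and \eqref{eq:split}, each inner factor has size at most $\kappa \coloneqq \rho^{st} + \zeta_{s}(V)$.
Lemma~\ref{lem:chain} bounds \eqref{eq:excursion} by $\zeta_{s}(V)^{2} \sum_{d \ge 1} d\kappa^{d-1}$, which is \eqref{eq:square}.

\subsubsection{Proof of \eqref{eq:cross}}
Now apply the decomposition to $V^{+}$, and write $m = m_{2s}(V)$.
Consider one copy of $V^{+}$, built from copies $(X_{1}, Y_{1})$ and $(X_{2}, Y_{2})$ of $V$.
Let $R_{u}$ be the matrix of $g \mapsto gu$.
By \eqref{eq:plus} with $x = uX_{2}$, the matrix of this copy is
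\begin{align*}
T = \sum_{u \in G} \Lambda_{1}(X_{1}u^{-1}) \, \Lambda_{2}(uX_{2}) \, R_{u}C_{X_{2}} .
\end{align*}
Since $\Lambda_{2} \le 1 + z_{2}$, we obtain $TQ \le FF'$ with
\begin{align*}
F \coloneqq \sum_{u} \Lambda_{1}(X_{1}u^{-1}) R_{u} , \qquad F' \coloneqq (1+z_{2}) \, C_{X_{2}}Q .
\end{align*}
The matrices $F$ and $F'$ depend on different copies of $V$, so they are independent.
As $\|F\| \le 1 + z_{1}$, the size of $F$ is at most $m$.
With $K = \rho^{-t/2}$, we have
\begin{align*}
F' \le K C_{X_{2}}Q + (1+z_{2}) \, \mathbf{1}_{\{1+z_{2} > K\}} \, C_{X_{2}}Q .
\end{align*}
Hence $F'$ has size at most $(K\rho^{t})^{s} + K^{-s}m \le 2m\rho^{st/2}$.

Use this factorization for each of the $c - b$ factors $T_{i}Q$ in $\Omega_{b,c}$.
The last factor $QT_{c}(I-Q)$ has size at most $\zeta_{s}(V^{+}) \le m$, by Lemma~\ref{lem:mono}.
Lemma~\ref{lem:chain} then bounds \eqref{eq:excursion} by $m \sum_{d \ge 1} d\epsilon^{d}$, which is \eqref{eq:cross}.
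\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:decay}]
(a) Put $\gamma = 1 - \rho^{st}$, and split $v$ into $k$ pieces of the form $-^{j}+$.
Spans never decrease.
Thus, as long as $4\zeta_{s}/\gamma^{2} \le 1$, the denominator in \eqref{eq:square} is at least $\gamma^{2}/4$.
Each piece therefore replaces $4\zeta_{s}/\gamma^{2}$ by at most its square.

(b) Put $\tau = \lambda s t \ge 100$.
In \eqref{eq:cross} we have $\epsilon \le 2\exp(-\tau/3)$, so $\zeta_{s} \le 4\exp(-\tau/4)$ just after the second plus sign.
At that point $\xi \le 64\exp(-\tau/4) \le \exp(-\tau/5)$.
Apply (a) to the remaining $k-2$ plus signs.
\end{IEEEproof}

\section{Entropy Condensation Analysis}

\subsection{Applying Theorem~\ref{th:recursive} to an Arbitrary Gapped Source}

We have not assumed that $H(W)$ is small, so we must show that the hypotheses of Corollary~\ref{cor:decay} are eventually met.
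Large spans and small spans need different arguments.

Recall that a finitely generated group has the \emph{rapid decay property} if there is a polynomial $P$ such that
\begin{align}
\| f * f' \|_{2} \le P(r) \, \|f\|_{2} \, \|f'\|_{2}
\label{eq:RD}
\end{align}
whenever $f$ is supported in the ball of radius $r$ of a fixed word metric \cite{haagerup, jolissaint}.

\begin{lemma}
\label{lem:quiet}
There is an integer $j_{0} \ge 1$ such that every synthetic source $W^{u+}$ of span $t \ge 2^{j_{0}}$ is $s$-quiet for $s = 100/(\lambda t)$.
If $G$ has the rapid decay property and $\mu$ is finitely supported, then $j_{0}$ can be chosen so that these sources are also $(1/4)$-quiet.
\end{lemma}

\begin{IEEEproof}
Let $S$ and $S'$ be independent with law $\mu^{*t}$, and let $B_{t}$ be the source $(S', SS')$.
It is obtained from $W^{u+}$ by discarding side information, so $m_{2s}(W^{u+}) \le m_{2s}(B_{t})$.
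Let $\imath_{t} \ge 0$ denote the variable $\log(1+z)$ of $B_{t}$.
The sequence $H(\mu^{*t})$ is subadditive, so $H(\mu^{*t})/t$ converges and
\begin{align*}
\E[\imath_{t}] = 2H(\mu^{*t}) - H(\mu^{*2t}) = o(t) .
\end{align*}
For $s = 100/(\lambda t)$, it follows that $\exp(2s\imath_{t}) \to 1$ in probability.
Lemma~\ref{lem:basic} and \eqref{eq:span} give $\E[\exp(\imath_{t}/2)] \le q^{t/2}$.
By Jensen's inequality, $\E[\exp(4s\imath_{t})] \le q^{400/\lambda}$ for large $t$.
The variables $\exp(2s\imath_{t})$ are thus uniformly integrable, and $m_{2s}(B_{t}) \to 1$.
This proves the first claim.

For the second, put $f_{t} = \sqrt{\mu^{*t}}$, which is a unit vector in $\ell^{2}(G)$.
Then
\begin{align*}
m_{1/2}(B_{t}) = \sum_{g} f_{2t}(g) \, (f_{t} * f_{t})(g) \le \| f_{t} * f_{t} \|_{2} .
\end{align*}
By \eqref{eq:RD}, this is bounded by a polynomial in $t$, so it is at most $\exp(\lambda t/48)$ for large $t$.
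\end{IEEEproof}

\begin{lemma}
\label{lem:run}
If $V$ is a synthetic source of span $t$ and $r \ge 0$, then $\zeta_{1/2}(V^{+^{r+1}}) \le q^{3t/2}\rho^{r/2}$.
\end{lemma}

\begin{IEEEproof}
For a synthetic source of span $t$ and $g \neq e$, define the left and right Bhattacharyya coefficients
\begin{align*}
\alpha(g) \coloneqq \E\big[\sqrt{\Lambda(g^{-1}X)}\big] , \qquad \beta(g) \coloneqq \E\big[\sqrt{\Lambda(Xg)}\big] .
\end{align*}
Since $\E[\Lambda(Xg)] \le 1$, we have $\beta \le 1$.
Both families sum to
\begin{align*}
Z \coloneqq \sum_{x \neq x'} \E\Big[\sqrt{P_{X|Y}(x)P_{X|Y}(x')}\Big] .
\end{align*}
We have $\zeta_{1/2} \le Z$ by subadditivity of the square root, and $Z \le q^{t}$ by the Cauchy--Schwarz inequality and \eqref{eq:span}.

By \eqref{eq:plus}, the coefficients after a plus transform are $\alpha^{+} = \alpha\beta$ and
\begin{align*}
\beta^{+}(g) = \E\big[ \sqrt{\Lambda(Xg)} \; \beta(Xg^{-1}X^{-1}) \big] .
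\end{align*}
The first identity gives $Z^{+} \le q^{t}\|\beta\|_{\infty}$.
The second gives $\beta^{+}(g)^{2} \le \E[\beta(Xg^{-1}X^{-1})^{2}]$, by Cauchy--Schwarz.
The right-hand side is the value at $g^{-1}$ of the transpose of $\E[C_{X}Q]$ applied to $\beta^{2}$.
Hence $\|(\beta^{+})^{2}\|_{2} \le \rho \, \|\beta^{2}\|_{2}$.
Initially $\|\beta^{2}\|_{2} \le Z \le q^{t}$, so $\|\beta\|_{\infty} \le (\rho^{r}q^{t})^{1/2}$ after $r$ plus transforms.
One more plus transform gives the claim.
\end{IEEEproof}

For a word $w$ with $k$ plus signs, let $j_{i}$ be the number of minus signs preceding the $i$th plus sign.
Given the length of $w$, the sequence $j_{1} \le \dots \le j_{k}$ determines $w$.
Let $W_{i}$ be the synthetic source just after the $i$th plus sign; its span is $2^{j_{i}}$.
Let $p$ be the least $i$ with $j_{i} \ge j_{0}$, and put $p = k+1$ if there is none.

\begin{lemma}
\label{lem:settle}
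There is a constant $k_{0}$ with the following property.
For every word with at least $k_{0}$ plus signs, some $W_{i}$ with $i \le k_{0}$ satisfies the hypothesis of Corollary~\ref{cor:decay}(a) with $\xi \le 1/2$, for some $s \ge \min\{1/2, \, 100 \cdot 2^{-j_{i}}/\lambda\}$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:run}, there is $r_{0}$ such that any run of $r_{0}$ plus signs at a span below $2^{j_{0}}$ ends with $\zeta_{1/2} \le (1-\sqrt{\rho})^{2}/8$.
Put $k_{0} = j_{0}r_{0} + 2$.
If $p > j_{0}r_{0}$, then $r_{0}$ of the first $j_{0}r_{0}$ numbers $j_{i}$ coincide.
This gives such a run, and we take $s = 1/2$.
Otherwise $W_{p}$ is $s$-quiet for $s = 100 \cdot 2^{-j_{p}}/\lambda$, and so is the source just before the next plus sign.
Corollary~\ref{cor:decay}(b) gives $\zeta_{s}(W_{p+2}) \le \exp(-20)$.
Since $\rho^{st} \le \exp(-100)$ at the span $t$ of $W_{p+2}$, we may take $i = p+2$.
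\end{IEEEproof}

\subsection{Number of Informative Indices}

\begin{theorem}
\label{th:count}
Let $W = (X, Y)$ be a source on a countable group $G$, and suppose that the law $\mu$ of $X$ is gapped.
Then every word $w$ of length $n$ with $H(W^{w}) > N^{-2}$ has at most $\log_{2} n + O(1)$ plus signs, and
\begin{align}
M_{n}(N^{-2}) = O\big( n^{4}/(\log n)^{3/2} \big) .
\label{eq:general}
\end{align}
If, in addition, $G$ has the rapid decay property and $\mu$ is finitely supported, then
\begin{align}
M_{n}(N^{-2}) = O\big( n^{3}/(\log n)^{3/2} \big) .
\label{eq:sharp}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:recover}
If $\mu$ is gapped, there is a set of indices, depending only on $\mu$ and $n$, such that the letters $X_{1}, \dots, X_{N}$ can be recovered from the corresponding symbols $U_{n}^{(i)}$ with error probability at most $1/N$.
Its cardinality is bounded as in \eqref{eq:general}, and as in \eqref{eq:sharp} under the additional hypotheses.
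\end{corollary}

The proof reduces to counting the following sequences.
For $\ell \ge 1$, let $\mathcal{D}_{\ell}$ be the set of integer sequences $0 \le d_{1} \le \dots \le d_{r}$, of any length $r \ge 0$, such that $d_{i} + r - i < \ell$ for all $i$.
Necessarily $r \le \ell$.

\begin{lemma}
\label{lem:catalan}
The cardinality of $\mathcal{D}_{\ell}$ is the $(\ell+1)$th Catalan number, so $|\mathcal{D}_{\ell}| = \Theta(4^{\ell}\ell^{-3/2})$.
At least half of its elements satisfy
\begin{align}
\sum_{i=1}^{r} 2^{d_{i}+r-i} \le 10 \cdot 2^{\ell} .
\label{eq:typical}
\end{align}
\end{lemma}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
Let $w$ have length $n$ and $k \ge 1$ plus signs, and suppose that $H(W^{w}) > N^{-2}$.
A minus transform at most doubles the entropy, so Lemma~\ref{lem:basic} gives
\begin{align}
\zeta_{s}(W_{k}) \ge sN^{-3} \qquad (0 < s \le 1/2) .
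\label{eq:survive}
\end{align}
Every exponent used below satisfies $1/s = O(N)$, so \eqref{eq:survive} says that $\zeta_{s}(W_{k}) \ge \exp(-O(n))$.
Let $\ell = \lceil \log_{2} n \rceil + \ell_{0}$, where $\ell_{0}$ is a sufficiently large constant integer.

If $k \ge k_{0}$, then Lemma~\ref{lem:settle} and Corollary~\ref{cor:decay}(a) give $\zeta_{s}(W_{k}) \le 2^{-2^{k-k_{0}}}$.
In all cases, therefore,
\begin{align}
k \le \ell ,
\label{eq:k}
\end{align}
which is the first assertion.

Next, let $p < i < k$.
The source just before the $i$th plus sign is $W_{p}$ or a descendant of it, so it is $s$-quiet for $s = 100 \cdot 2^{-j_{p}}/\lambda$.
Applying Corollary~\ref{cor:decay}(b) to the last $k-i+1$ plus signs gives
\begin{align*}
\zeta_{s}(W_{k}) \le \exp\big( -10 \cdot 2^{j_{i}-j_{p}+k-i} \big) .
\end{align*}
Comparing this with \eqref{eq:survive}, we obtain
\begin{align}
j_{i} - j_{p} + k - i \le \ell \qquad (p < i < k) .
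\label{eq:ballot}
\end{align}
For $i < k$, put $d_{i} = j_{i}$ if $i < p$, and $d_{i} = j_{i} - j_{p} + j_{0}$ if $i \ge p$.
This sequence is nondecreasing, and it belongs to $\mathcal{D}_{\ell+j_{0}}$ by \eqref{eq:k} and \eqref{eq:ballot}.
It determines $k$, and it determines $p$ when $p < k$.
The word $w$ can thus be recovered from this sequence, $j_{k}$, and, when $p < k$, the number $j_{p}$.
Allowing for the all-minus word, we get $M_{n}(N^{-2}) \le 1 + n^{2}|\mathcal{D}_{\ell+j_{0}}|$.
Lemma~\ref{lem:catalan} now yields \eqref{eq:general}.

Under the additional hypotheses, we may use $s = 1/4$ instead.
Then \eqref{eq:ballot} improves to
\begin{align}
j_{i} + k - i \le \ell \qquad (p < i < k) .
\label{eq:ballot2}
\end{align}
Suppose that $k \ge p+2$.
The case $i = p+1$ of \eqref{eq:ballot2} gives $j_{p} + k - p \le \ell + 1$.
For $i < p$, \eqref{eq:k} gives $j_{i} + k - i \le \ell + j_{0}$.
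Hence $(j_{1}, \dots, j_{k-1})$ itself belongs to $\mathcal{D}_{\ell+j_{0}}$, and there are at most $n|\mathcal{D}_{\ell+j_{0}}|$ such words.
If $k \le p+1$, then at most two of the $j_{i}$ are $j_{0}$ or larger.
By \eqref{eq:k}, there are at most $(\ell+1)^{j_{0}}(n+1)^{2}$ such words.
Adding the two counts gives \eqref{eq:sharp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:recover}]
Take $Y$ constant, and keep the indices with $\Hn > N^{-2}$.
Estimate the other symbols successively by their most likely values.
For any distribution $\pi$, we have $1 - \max_{x}\pi(x) \le -\log\max_{x}\pi(x) \le H(\pi)$.
Hence the first error occurs at a given index with probability at most $N^{-2}$.
Sum over the indices and invert the transform.
\end{IEEEproof}

\subsection{Asymptotic Distribution of Entropy}

By Theorem~\ref{th:count}, the asymptotic distribution of polarization levels in the sense of \cite{sif} is concentrated on the trivial subgroup.
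A nontrivial limit appears when indices are weighted by their entropy.
Let $\mathcal{U}$ consist of the empty word and all words ending in a plus sign.

\begin{theorem}
\label{th:atoms}
Suppose that $\mu$ is gapped.
For each $u \in \mathcal{U}$, the limit
\begin{align}
h(u) \coloneqq \lim_{n \to \infty} 2^{-n} H\big( W^{u \, -^{n-|u|}} \big)
\end{align}
exists, and $\sum_{u \in \mathcal{U}} h(u) = H(X \mid Y)$.
In particular, for every $\eta > 0$ there is $K$ such that, for all large $n$, some $K$ of the entropies $\Hn$ sum to at least $(1-\eta) N H(X \mid Y)$.
\end{theorem}

\begin{IEEEproof}
By the chain rule, there is a measure $\nu$ on infinite sign sequences that assigns mass $2^{-|w|}H(W^{w})$ to the sequences beginning with $w$.
Its total mass is $H(X \mid Y)$.
The terms defining $h(u)$ decrease to the mass of the single sequence $u \, -^{\infty}$.
It suffices to show that the sequences with infinitely many plus signs form a null set.

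By Lemma~\ref{lem:settle}, every such sequence has a prefix $u$ for which $W^{u}$ satisfies the hypothesis of Corollary~\ref{cor:decay}(a) with $\xi \le 1/2$, for some $s$.
Fix such $u$ and $s$, and let $v$ range over the words that end at their $k$th plus sign.
Then $\sum_{v} 2^{-|v|} = 1$.
The sequences that extend $u$ and have at least $k$ further plus signs therefore have mass
\begin{align*}
\sum_{v} 2^{-|u|-|v|} H(W^{uv}) \le 2^{-2^{k}}/s .
\end{align*}
Let $k \to \infty$, and take the union over the countably many prefixes $u$.
\end{IEEEproof}

Without side information, the value of $h$ at the empty word is the Avez entropy of $\mu$.
Theorem~\ref{th:atoms} thus expands the Shannon entropy in a series whose first term is the Avez entropy.

\subsection{A Converse for Every Countable Group}
\label{sect:converse}

We now drop the assumption that $\mu$ is gapped, and we let implied constants depend on $W$.

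\begin{theorem}
\label{th:converse}
Let $W = (X, Y)$ be a source on a countable group $G$.
Suppose that, for some $a \neq e$ and some $y_{0}$, both events $\{X = e, Y = y_{0}\}$ and $\{X = a, Y = y_{0}\}$ have positive probability.
Then
\begin{align}
M_{n}(1/2) = \Omega\big( n^{3}/(\log n)^{3/2} \big) ,
\label{eq:lower}
\end{align}
and some word of length $n$ with $\log_{2} n - O(1)$ plus signs has entropy above $1/2$.
If, in addition, $G$ is amenable and $\mu$ is symmetric, then $M_{n}(1/2)(\log n)^{3/2}/n^{3} \to \infty$.
\end{theorem}

\begin{IEEEproof}
Say that a source contains a \emph{coin of mass $\pi$} if its side information can be enlarged so that, with probability at least $\pi$, the conditional distribution is uniform on a pair $\{x, ax\}$.
The coin is \emph{commuting} if, on this event, $x$ also commutes with $a$.
Let $\theta$ be the smaller of the two probabilities in the hypothesis.
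Using extra randomness, choose a subevent of probability $\theta$ in each of the two events, and reveal whether their union occurs.
This shows that $W$ contains a commuting coin of mass $2\theta$.
Put $c_{0} = \log(1/\theta)$ and
\begin{align*}
\psi(t) \coloneqq \max_{0 \le t' \le t} \log\big( 1/\mu^{*t'}(e) \big) \le c_{0}t .
\end{align*}

Suppose that $V$ has span $t$ and contains a commuting coin of mass $\pi$.
Build $V^{-^{j}+}$ from $2L$ copies of $V$, where $L = 2^{j}$.
Reveal the enlarged side information of all copies, and all symbols except $X_{L}$ and $X_{L+1}$.
With probability at least $\pi^{2}/2$, these two copies show commuting coins $\{x, ax\}$ and $\{y, ay\}$, and $(X_{L}, X_{L+1})$ equals $(x, ay)$ or $(ax, y)$.
Reveal whether this event occurs.
The two possibilities have the same product, so they remain equally likely given $X_{1} \cdots X_{2L}$.
The new symbol is then uniform on $\{yg, ayg\}$, where $g = X_{L+2} \cdots X_{2L}$ is known.
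Thus $V^{-^{j}+}$ contains a coin of mass $\pi^{2}/2$.
Requiring also the independent event $g = e$ gives a commuting coin of mass $\exp(-\psi(Lt)) \, \pi^{2}/2$.

Let $w$ have length $n$ and $k \ge 1$ plus signs.
Use commuting coins at its first $k-1$ plus signs and an ordinary coin at the last.
Then $W_{k}$ contains a coin of mass $2\exp(-c(w))$, where
\begin{align}
c(w) \coloneqq 2^{k}c_{0} + \sum_{i<k} 2^{k-i} \psi(2^{j_{i}}) .
\end{align}
The symbol of $W^{w}$ is a product of $2^{b}$ independent symbols of $W_{k}$, where $b = n - k - j_{k}$.
If $c(w) \le b\log 2$, then at least one of these copies shows a coin with probability at least $1 - \exp(-2)$.
Reveal the symbols of all copies except the first such copy.
We conclude that
\begin{align}
H(W^{w}) \ge (1 - \exp(-2))\log 2 > 1/2
\label{eq:criterion}
\end{align}
whenever $c(w) \le b\log 2$.
For $w = +^{k} -^{n-k}$, we have $c(w) \le 2^{k+1}c_{0}$.
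This proves the assertion on the number of plus signs.

Now let $\ell$ be the largest integer with $46 \, c_{0} 2^{\ell} \le n/4$.
Fix an integer $D \ge 0$ such that $\psi(2^{\ell+D}) \le c_{0}2^{\ell}$ for all large $n$; the value $D = 0$ always qualifies.
Choose any $(d_{1}, \dots, d_{r}) \in \mathcal{D}_{\ell}$ satisfying \eqref{eq:typical}.
Put $k = r+2$ and $j_{i} = d_{i}$ for $i \le r$, and choose integers
\begin{align*}
\ell \le j_{k-1} \le \ell + D , \qquad n/4 \le j_{k} \le n/2 .
\end{align*}
For large $n$, these choices define distinct words of length $n$.
Each has $b \ge n/2 - \ell - 2$ and
\begin{align*}
c(w) \le (4 + 40 + 2) \, c_{0}2^{\ell} \le n/4 \le b\log 2 .
\end{align*}
By \eqref{eq:criterion} and Lemma~\ref{lem:catalan},
\begin{align*}
M_{n}(1/2) \ge \tfrac{1}{2} |\mathcal{D}_{\ell}| \, (D+1) \lfloor n/4 \rfloor ,
\end{align*}
which gives \eqref{eq:lower}.

Finally, if $G$ is amenable and $\mu$ is symmetric, Kesten's theorem \cite{kesten} states that $\mu^{*2t}(e)^{1/t} \to 1$.
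Since $\mu(e) > 0$, this implies $\psi(t) = o(t)$.
Every fixed $D$ then qualifies, which proves the last assertion.
\end{IEEEproof}

\section{Concluding Remarks}

For erasure distributions, the polar transform is governed by the lattice of finite normal subgroups \cite{sif}.
For gapped distributions, it is governed by conjugation.
A minus transform still doubles the number of possible error locations, but only errors near the junction of two products are likely to survive the next plus transform.
The entropy then condenses on polylogarithmically many indices.

\subsection{Simple Instances of Theorems~\ref{th:count} and~\ref{th:converse}}
\label{sect:instances}

\subsubsection{Free and Hyperbolic Groups}
A non-elementary hyperbolic group with no nontrivial finite normal subgroup is not inner amenable \cite{dgo}.
Every hyperbolic group has the rapid decay property \cite{haagerup, jolissaint, harpe}.
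The two theorems therefore match.

\begin{corollary}
Let $G$ be a non-elementary hyperbolic group with no nontrivial finite normal subgroup, such as a free group of finite rank at least two.
Let the support of $\mu$ be a finite generating set containing $e$, and suppose that there is no side information.
Then, uniformly for $N^{-2} \le \delta \le 1/2$,
\begin{align}
M_{n}(\delta) = \Theta\bigg( \frac{(\log N)^{3}}{(\log\log N)^{3/2}} \bigg) .
\end{align}
\end{corollary}

\subsubsection{The Group $\mathrm{SL}_{3}(\mathbb{Z})$}
This group has Kazhdan's property~(T), and all its nontrivial conjugacy classes are infinite.
Hence it is not inner amenable \cite{bedos}.
The bound \eqref{eq:general} and Theorem~\ref{th:atoms} apply to every $\mu$ with $q < \infty$ whose support contains $e$ and generates the group.

\subsubsection{Groups with Finite Normal Subgroups}
Suppose that $K \lhd G$ and that the image of $\mu$ in $G/K$ is gapped.
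Since conditioning reduces entropy, Theorem~\ref{th:count} for $G/K$ also bounds the number of indices at which the coset $U_{n}^{(i)}K$ has conditional entropy above $N^{-2}$.
This entropy is the quantity $\Hn[K]$ of \cite{sif}.
For example, let $G$ be any non-elementary hyperbolic group, let $K$ be its maximal finite normal subgroup, and let the support of $\mu$ be a finite generating set containing $e$.
Then, at all but $O(n^{3}/(\log n)^{3/2})$ indices, the remaining uncertainty essentially lies within one coset of $K$.

\subsection{Future Works}

For general gapped distributions, the bounds \eqref{eq:general} and \eqref{eq:lower} differ by a factor of $\log N$.
We do not know whether this factor is needed.
It would also be of interest to determine the order of $M_{n}$ on inner amenable groups such as lamplighter groups, and to allow the law of the letters to vary with time.
Finally, Corollary~\ref{cor:recover} counts group elements rather than bits, and we have not bounded the complexity of its decoder.
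Finding an efficient decoder, even on a free group, is left open.

\appendix[Proof of Lemma~\ref{lem:catalan}]

Given $(d_{1}, \dots, d_{r}) \in \mathcal{D}_{\ell}$, put $b_{0} = \dots = b_{\ell-r} = 0$ and $b_{\ell-r+i} = d_{i}+1$ for $1 \le i \le r$.
This is a bijection onto the nondecreasing integer sequences $(b_{0}, \dots, b_{\ell})$ with $0 \le b_{i} \le i$.
Read $b_{i}$ as the number of down-steps before the $(i+1)$th up-step of a lattice path.
These sequences then correspond to the Dyck paths with $m = \ell+1$ up-steps, whose number is the Catalan number
\begin{align*}
\mathrm{Cat}_{m} = \frac{1}{2m+1}\binom{2m+1}{m} .
\end{align*}

The up-step corresponding to $d_{i}$ starts at height $\ell - 1 - (d_{i}+r-i)$.
Hence the left-hand side of \eqref{eq:typical} is at most $2^{\ell-1}\sum_{h \ge 0} 2^{-h}u_{h}$, where $u_{h}$ is the number of up-steps starting at height $h$.

Consider a Dyck path with a marked up-step starting at height $h$.
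Before the mark, cut it at the last up-steps from heights $0, \dots, h-1$.
After the mark, cut it at the first down-steps to heights $h, \dots, 0$.
This decomposes it bijectively into $2h+3$ Dyck paths with $m-h-1$ up-steps in total.
The coefficient of $x^{i}$ in the $k$th power of the Catalan generating function is $\frac{k}{2i+k}\binom{2i+k}{i}$ \cite[Section~5.4]{gkp}.
The number of marked paths is therefore
\begin{align*}
\frac{2h+3}{2m+1}\binom{2m+1}{m-h-1} \le (2h+3) \, \mathrm{Cat}_{m} .
\end{align*}
Thus the average of $u_{h}$ is at most $2h+3$.
Since $\sum_{h \ge 0}(2h+3)2^{-h} = 10$, the left-hand side of \eqref{eq:typical} has average at most $5 \cdot 2^{\ell}$.
Markov's inequality completes the proof.
\hfill\IEEEQED

\end{document}
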